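\documentclass{article}
\usepackage{a4wide}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\G{{\mathcal G}}
\def\e{{\mathbf e}}
\def\avg#1{\langle #1\rangle}
\let\eps\varepsilon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bf Multipartite secret sharing: large shares with few parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
\noindent An access structure is $k$-partite if its $n$ participants fall
into $k$ classes of interchangeable members. Csirmaz, Mat\'u\v s and Padr\'o
found bipartite staircases whose Shannon complexity has order $\sqrt n$, and
asked whether linear growth is possible. We show how fast the bound improves
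when a few more parts are allowed. First, for every fixed $k\ge2$ we construct
$k$-partite access structures of Shannon complexity $\Omega(n^{1-1/\nu_k})$,
where $\nu_k=\lfloor e\,(k-1)!\rfloor$. This is $n^{4/5}$ for three parts and
$n^{15/16}$ for four; for two parts it gives nothing new. Second, for every
$\eps>0$ and all large enough $k$ the exponent can be raised to
$1-2^{-(1/2-\eps)k^2}$. Finally, $O(\sqrt{\log\log n})$ parts suffice for
Shannon complexity $\Omega(n)$, the highest order that Shannon inequalities
can certify for any access structure. All bounds hold for the average share
size as well.
\end{abstract}


\section{Introduction}

A secret sharing scheme hands out shares of a secret to the participants
$[n]=\{1,\dots,n\}$ so that the \emph{qualified} subsets can compute the
secret, while the other subsets learn nothing about it. The notion is due to
Blakley \cite{blakley} and Shamir \cite{shamir}; for a survey see
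\cite{beimel}. The qualified subsets form the \emph{access structure}
$\Gamma$, an upward closed family which contains $[n]$ but not the empty set.

We use the polymatroidal language of \cite{CMP,MaPa}. A \emph{scheme} for
$\Gamma$ is a polymatroid $h$ on $\{0\}\cup[n]$ with $h(0)>0$, in which
$h(0\cup I)-h(I)$ is zero for $I\in\Gamma$ and is $h(0)$ for every other
$I\subseteq[n]$. The element $0$ stands for the secret. The \emph{Shannon
complexity} and the \emph{average Shannon complexity} of $\Gamma$ are
$$
  \kappa(\Gamma)=\inf_h\,\max_{p\in[n]}\frac{h(p)}{h(0)}
  \qquad\mbox{and}\qquad
  \bar\kappa(\Gamma)=\inf_h\,\frac1n\sum_{p\in[n]}\frac{h(p)}{h(0)},
$$
where $h$ runs over the schemes for $\Gamma$. Clearly
$\kappa(\Gamma)\ge\bar\kappa(\Gamma)$. The entropies of a perfect
probabilistic scheme form such a polymatroid. Thus these numbers are lower
bounds on the largest and on the average share size, relative to the secret
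size, of every perfect scheme, linear or not.

Csirmaz \cite{csirmaz97} proved that $\kappa(\Gamma)\le n$ always holds, and
gave access structures with $\kappa(\Gamma)=\Omega(n/\log n)$. In
\cite{csirmaz96} he obtained the same order for the average. The logarithmic
factor was removed recently by Williamson \cite{williamson}, whose access
structures satisfy $\kappa(\Gamma)\ge n/6$ and $\bar\kappa(\Gamma)\ge n/9$.

An access structure is \emph{$k$-partite} if $[n]$ splits into parts
$N_1,\dots,N_k$ so that whether $I$ is qualified depends only on the point
$(|I\cap N_1|,\dots,|I\cap N_k|)$, see \cite{FMP,FMPV,PaSa}. It is specified
by its minimal qualified points, which form an antichain in $\Z^k$. For $k=2$
this antichain is a \emph{staircase}. Csirmaz, Mat\'u\v s and Padr\'o
\cite[Theorem 4.3]{CMP} bounded the Shannon complexity of staircases whose
steps have height one. For $w$ points and steps of width $w$ their bound is
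$(w+1)/2$, with $n=w^2$ participants. They asked whether bipartite access
structures can have Shannon complexity linear in $n$.

We look at this question from the side of the number of parts: how large can
the complexity be with $k$ parts, and how few parts suffice to make it linear?
The general constructions say little about this. In Williamson's access
structures no two participants are interchangeable, so they have $n$ parts.
Csirmaz's argument can be run with $O(\log n)$ parts, and a routine adaptation
to $k$ parts yields the order $n^{1-1/(k-1)}$. We know of no published bound
above the order $\sqrt n$ for three parts.

\subsection*{Main results}

Logarithms are to base 2.

a) In Section \ref{sec:fixed} we construct, for every fixed $k\ge2$,
$k$-partite access structures with
$$
  \bar\kappa(\Gamma)=\Omega\big(n^{1-1/\nu_k}\big),\qquad
  \nu_k=\sum_{j=0}^{k-1}\frac{(k-1)!}{j!}=\lfloor e\,(k-1)!\rfloor .
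$$
For $k=2,3,4,5$ the exponents are $1/2$, $4/5$, $15/16$ and $64/65$.

b) For large $k$ much more is true. Theorem \ref{thm:large} gives, for every
$0<\eps<1/2$ and $k\ge k_0(\eps)$, access structures with at most $k$ parts
and
$$
  \bar\kappa(\Gamma)\ge c\,n^{1-\eta},\qquad \eta=2^{-(1/2-\eps)k^2},
$$
where $c>0$ depends on $\eps$ but not on $k$ or $n$.

c) Consequently, for every $C>\sqrt2$ and all large $n$ there is an access
structure with at most $C\sqrt{\log\log n}$ parts and
$\bar\kappa(\Gamma)=\Omega(n)$, see Corollary \ref{cor:linear}. By Csirmaz's
upper bound this order is the best possible. The proof is independent of
\cite{williamson}, and the constant it gives is much smaller.

\smallskip

All three results come from one operation, introduced in Section
\ref{sec:replication}: copies of an antichain are placed along a hyperplane of
a coarser lattice. The entropy estimate for the small antichain carries over
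to the large one, with an error which can be charged to a \emph{single pair}
of coordinates. The error is small if the small antichain is short in these
two directions. When the pairs are used in a good order, each of them nearly
squares the number of participants at almost no loss in the ratio
$\bar\kappa/n$. There are about $k^2/2$ pairs, which explains the exponent in
b).

We do not settle the question of \cite{CMP} for two parts, and we do not claim
that the exponents in a) and b) are optimal.


\section{Definitions and basic tools}\label{sec:definitions}

The unit vectors of $\Z^k$ are $\e_1,\dots,\e_k$. Vectors are compared and
multiplied coordinatewise, and $\Sigma u$ is the sum of the coordinates of
$u$. A \emph{pair} is an unordered pair $P=\{i,j\}$ of indices from $[k]$,
where $i=j$ is allowed; in that case $P$ is a \emph{loop}. For a vector $L$ of
positive integers put
$$
  B(L)=\prod_{i\in[k]}\{0,1,\dots,L_i-1\}\qquad\mbox{and}\qquad L_P=L_iL_j .
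$$
The \emph{defect} of a function $g:\Z^k\to\R$ on the pair $P=\{i,j\}$ at scale
$L$ is
$$
  \delta^L_P\,g(v)=g(v+L_i\e_i)+g(v+L_j\e_j)-g(v)-g(v+L_i\e_i+L_j\e_j).
$$
When $L=(1,\dots,1)$ we write $\delta_P$. By telescoping,
\begin{equation}\label{eq:telescope}
  \delta^L_P\,g(v)=\sum_{0\le a<L_i}\ \sum_{0\le b<L_j}
       \delta_P\,g(v+a\e_i+b\e_j).
\end{equation}
Let $\G$ be the set of functions $g$ with $\delta_P\,g\ge0$ for every pair
$P$, loops included. Equivalently, each increment $g(v+\e_i)-g(v)$ is
non-increasing in every coordinate of $v$. By (\ref{eq:telescope}), functions
in $\G$ have non-negative defects at all scales.

The symbol $\avg{\delta^L_P\,g}$ denotes a finite convex combination
$\sum_w\pi(w)\,\delta^L_P\,g(w)$. The distribution $\pi$ on $\Z^k$ may change
from one occurrence to the next, but it \emph{never depends on the function}
$g$. An inequality containing such symbols asserts that suitable distributions
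exist.

\begin{definition}\label{def:certificate}
Fix a pair $P_0$. A \emph{certificate} consists of a vector $L$ of
\emph{sides}, a non-empty antichain $X\subseteq B(L)$, and a \emph{weight}
$a_P\ge0$ for each pair $P$, such that
\begin{equation}\label{eq:certificate}
  \frac1{|X|}\sum_{x\in X}\delta_{P_0}\,g(x)\le\sum_P a_P\,\avg{\delta^L_P\,g}
  \qquad\mbox{for all } g\in\G .
\end{equation}
Its \emph{total weight} is $A=\sum_P a_P$, and the \emph{mass} of the pair $P$
is $a_PL_P$.
\end{definition}

In the \emph{trivial certificate} all sides are 1, $X=\{0\}$, $a_{P_0}=1$, and
the other weights are zero. Our aim is to make the total weight small while
keeping the sides short. The next lemma shows why; its proof uses the
symmetrization of \cite{FMPV}.

\begin{lemma}\label{lemma:bound}
Suppose there is a certificate with sides $L$ and total weight $A$. Then for
every $n\ge\sum_i(L_i+1)$ there is a $k$-partite access structure $\Gamma$ on
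$n$ participants with $\bar\kappa(\Gamma)\ge1/(An)$.
\end{lemma}
\begin{proof}
Split $[n]$ into parts $N_i$ of size $n_i\ge L_i+1$. Write $P_0=\{y,z\}$, and
let the minimal points of $\Gamma$ be $x+\e_y+\e_z$ for $x\in X$. Take a
scheme $h$ for $\Gamma$, scaled so that $h(0)=1$. Let
$S=\sum_{p\in[n]}h(p)$, and let $H_i$ be the average of $h(p)$ over
$p\in N_i$.

Order each part uniformly at random. For $0\le v\le(n_1,\dots,n_k)$ let $I_v$
consist of the first $v_i$ members of each $N_i$. Denote the expected values
of $h(I_v)$ and $h(0\cup I_v)$ by $f(v)$ and $g(v)$. The polymatroid axioms
give
$$
  \delta_P f(v)\ge0,\qquad \delta_P\,g(v)\ge0,\qquad
  0\le g(v+\e_i)-g(v)\le H_i
$$
whenever all arguments are in this box. The difference $g-f$ is 1 at
unqualified points and 0 at qualified ones. For $x\in X$ the point
$x+\e_y+\e_z$ is qualified, while $x$, $x+\e_y$ and $x+\e_z$ are not. Thus
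$\delta_{P_0}\,g(x)=\delta_{P_0}f(x)+1\ge1$.

Extend $g$ to $\Z^k$ by $g(v)=g(\bar v)+\sum_iH_i\min(v_i,0)$, where $\bar v$
is the point of the box nearest to $v$. The increment at $v$ in direction $i$
is $H_i$ if $v_i<0$, it is 0 if $v_i\ge n_i$, and otherwise it is the
increment at $\bar v$. So it lies in $[0,H_i]$ and is non-increasing in every
coordinate. Therefore $g\in\G$, and for $i\in P$ and every $v$,
$$
  \delta^L_P\,g(v)\le g(v+L_i\e_i)-g(v)\le L_iH_i\le S .
$$
Now (\ref{eq:certificate}) gives $1\le AS$, as required.
\end{proof}

The second tool exchanges one pair for another. For $\Omega:\Z^k\to\R$ let
$\nabla_i\Omega(u)=\Omega(u)-\Omega(u-\e_i)$, and for $P=\{i,j\}$ let
$\nabla_P=\nabla_i\nabla_j$.

\begin{lemma}\label{lemma:exchange}
If $\Omega$ has finite support, then for all pairs $P$, $Q$ and all
$F:\Z^k\to\R$,
$$
  \sum_u\nabla_Q\Omega(u)\,\delta_PF(u)=\sum_u\nabla_P\Omega(u)\,\delta_QF(u).
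$$
\end{lemma}
\begin{proof}
Summing by parts twice, both sides equal
$-\sum_u\Omega(u)\,\delta_P\delta_QF(u)$.
\end{proof}


\section{Replicating an antichain}\label{sec:replication}

Throughout this section $Q$ is a pair, called the \emph{pivot}, and $\ell$ is
a vector of integers, called the \emph{stretches}, such that
\begin{equation}\label{eq:stretch}
  1\le\ell_i\le m \mbox{ for all $i$,}\qquad\mbox{and}\qquad
  \ell_i=m \mbox{ for $i\in Q$.}
\end{equation}
The next lemma bounds the average defect along a hyperplane section of
$B(\ell)$. The first term on the right hand side of (\ref{eq:section}) is what
one would get if the defect were spread evenly over the box. The second term
pays for its concentration on the hyperplane, and it involves only the defect
on the pivot, whatever $P$ is. The lemma is a relative of
\cite[Lemma 3.2]{CMP}, where a wide step is paid for by a short one.

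\begin{lemma}\label{lemma:section}
There is a non-empty antichain $U\subseteq B(\ell)$ such that
\begin{equation}\label{eq:section}
  \frac1{|U|}\sum_{u\in U}\delta_PF(u)\le
    \frac\beta{\ell_P}\,\avg{\delta^\ell_PF}
    +\beta\Big(\frac8m+\frac4{\ell_P}\Big)\avg{\delta^\ell_QF}
  \qquad\mbox{for all } F\in\G,
\end{equation}
in either of the following two senses.
\begin{itemize}
\item[\upshape a)] It holds for all pairs $P$, with a constant $\beta$
depending only on $k$.
\item[\upshape b)] If $Q$ is not a loop and
$\xi=\frac1m\sum_{i\notin Q}(\ell_i-1)<1$, then it holds for all pairs $P$
which are not loops, with $\beta=1/(1-\xi)$.
\end{itemize}
\end{lemma}
\begin{proof}
a) Implied constants depend only on $k$. Let $V=|B(\ell)|$. The sum $\Sigma u$
takes at most $km$ values on $B(\ell)$. Let $t$ be a most frequent one, and
let $U=\{u\in B(\ell):\Sigma u=t\}$. This is an antichain with
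$|U|\ge V/(km)$.

Fix a smooth function $\psi:\R\to[0,1]$ which is 1 on $[0,1]$ and 0 outside
$(-1,2)$, and put
$$
  \chi(u)=\prod_i\psi(u_i/\ell_i),\qquad
  \omega(u)=\max(0,\Sigma u-t+1),\qquad \Omega=\chi\,\omega .
$$
Then $|\nabla_i\chi|=O(1/\ell_i)$, $|\nabla_P\chi|=O(1/\ell_P)$ and
$0\le\nabla_i\omega\le1$. For every pair $P$ the function $\nabla_P\omega$ is
the indicator $J$ of the hyperplane $\Sigma u=t$. For $P=\{i,j\}$ the product
rule reads
\begin{align*}
  \nabla_P\Omega(u)=\chi(u)J(u)
     &+\nabla_i\chi(u)\,\nabla_j\omega(u-\e_i)
      +\nabla_j\chi(u)\,\nabla_i\omega(u-\e_j)\\
     &+\nabla_P\chi(u)\,\omega(u-\e_i-\e_j).
\end{align*}
All terms vanish outside the box $W=\{u:-\ell\le u\le3\ell\}$, and the values
of $\omega$ occurring for $u\in W$ are $O(m)$. Both $1/\ell_i$ and $1/\ell_j$
are at most $m/\ell_P$, so on $W$ we have
$$
  \nabla_P\Omega=\chi J+O(m/\ell_P),\qquad\mbox{in particular}\qquad
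  \nabla_Q\Omega=\chi J+O(1/m).
$$
The defects of $F$ are non-negative, and $\chi J=1$ on $U$. Using Lemma
\ref{lemma:exchange} in the second line,
\begin{align}
  \sum_U\delta_PF
   &\le O(1/m)\sum_W\delta_PF+\sum_W\nabla_Q\Omega\;\delta_PF\nonumber\\
   &\le O(1/m)\sum_W\delta_PF+O(1+m/\ell_P)\sum_W\delta_QF.\label{eq:smooth}
\end{align}
Let $W'=\{u:-3\ell\le u\le3\ell\}$, a box with at most $7^kV$ points. By
(\ref{eq:telescope}),
$$
  \sum_W\delta_PF\le\frac1{\ell_P}\sum_{W'}\delta^\ell_PF
     \le\frac{7^kV}{\ell_P}\,\avg{\delta^\ell_PF},
$$
and the same holds for $Q$, where $\ell_Q=m^2$. Substituting into
(\ref{eq:smooth}) and dividing by $|U|\ge V/(km)$ gives (\ref{eq:section}).

\smallskip
b) Write $Q=\{y,z\}$, $K=\prod_{i\notin Q}\ell_i$ and
$s(u)=\sum_{i\notin Q}u_i$. Let $U=\{u\in B(\ell):\Sigma u=m-1\}$. Each of the
$K$ choices of the coordinates outside $Q$ extends to $m-s(u)\ge(1-\xi)m$
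points of $U$, thus $|U|\ge(1-\xi)mK$.

Let $\rho(t)=m-1$ if $t\equiv-1\pmod m$, and $\rho(t)=-1$ otherwise. Since
$1+\rho(\Sigma u)$ is non-negative and equals $m$ on $U$,
\begin{equation}\label{eq:split}
  m\sum_U\delta_PF\le\sum_{B(\ell)}\delta_PF
      +\sum_{u\in B(\ell)}\rho(\Sigma u)\,\delta_PF(u).
\end{equation}
As $P$ is not a loop, (\ref{eq:telescope}) shows that the first sum on the
right is $(m^2K/\ell_P)\avg{\delta^\ell_PF}$. To handle the second one, put
$$
  \Omega(u)=\sum_{a=0}^{u_y}\ \sum_{b=0}^{u_z}\rho\big(a+b+s(u)\big)
  \quad\mbox{for } u\in B(\ell),
$$
and $\Omega(u)=0$ elsewhere. The sum of $\rho$ over a period is zero, so
$\Omega(u)=0$ also when $u_y=m-1$ or $u_z=m-1$. Hence $\nabla_Q\Omega(u)$
equals $\rho(\Sigma u)$ on $B(\ell)$ and vanishes outside. By Lemma
\ref{lemma:exchange} the second sum in (\ref{eq:split}) is
$\sum\nabla_P\Omega\;\delta_QF$.

The sum of $d\le m$ consecutive values of $\rho$ is either $-d$ or $m-d$. In
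particular $|\Omega|\le m^2$. Moreover,
$$
  |\nabla_i\Omega(u)|\le m\qquad\mbox{unless $i\notin Q$ and
  $u_i\in\{0,\ell_i\}$.}
$$
Indeed, a non-zero value of $\nabla_i\Omega$ is one such sum if $i\in Q$, and
it is the difference of two such sums of equal length if $i\notin Q$ and
$0<u_i<\ell_i$. Call $u$ \emph{exceptional} if $P$ is disjoint from $Q$ and
$u_i\in\{0,\ell_i\}$ for both $i\in P$. At other points
$|\nabla_P\Omega|\le2m$. At an exceptional point at most one of the four
arguments in $\nabla_P\Omega$ lies in $B(\ell)$, thus
$|\nabla_P\Omega|\le m^2$.

On the support of $\nabla_P\Omega$ we have $0\le u_i\le\ell_i$ for
$i\in P\setminus Q$, and $0\le u_i<\ell_i$ for all other $i$. (For $i\in Q$
this uses that $\Omega$ vanishes when $u_i=m-1$.) Fixing the coordinates
outside $Q$ cuts this region into at most $4K$ squares of size $m\times m$. At
most $4K/\ell_P$ of them contain exceptional points. The sum of $\delta_QF$
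over a square is a value of $\delta^\ell_QF$. Therefore
$$
  \sum\nabla_P\Omega\;\delta_QF\le
     \big(8mK+4m^2K/\ell_P\big)\avg{\delta^\ell_QF}.
$$
Dividing (\ref{eq:split}) by $m|U|\ge(1-\xi)m^2K$ gives (\ref{eq:section}).
\end{proof}

Given a certificate, we place a copy of its antichain at each point of $U$,
see Figure \ref{fig:replication}. We call this a \emph{step}.

\begin{figure}[htb]
\begin{center}\begin{tikzpicture}[scale=0.42]
\foreach \u in {0,1,2,3}{
  \fill[gray!20] (3*\u,6-2*\u) rectangle (3*\u+3,8-2*\u);
  \draw[fill] (3*\u+0.5,7.5-2*\u) circle(4pt) (3*\u+2.5,6.5-2*\u) circle(4pt);
}
\foreach \x in {0,3,6,9,12}{\draw (\x,0)--(\x,8);}
\foreach \y in {0,2,4,6,8}{\draw (0,\y)--(12,\y);}
\draw (1.5,0) node[below]{$L_1$} (0,1) node[left]{$L_2$};
\end{tikzpicture}\end{center}
\vskip -16pt
\caption{A step with $k=2$ and $m=4$; the shaded boxes correspond to
$U$}\label{fig:replication}
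\end{figure}

\begin{corollary}\label{cor:step}
From a certificate with sides $L$, weights $a_P$ and total weight $A$ one gets
a certificate with sides $L'=\ell L$, weights $a'_P$ and total weight $A'$
such that
\begin{align}
  a'_PL'_P&=\beta\,a_PL_P\qquad\mbox{for all } P\ne Q,\label{eq:mass}\\
  A'&=\beta\Big(\frac{8A}m+5\sum_P\frac{a_P}{\ell_P}\Big).\label{eq:weight}
\end{align}
Here $\beta$ can be the constant of Lemma \ref{lemma:section}\,a). If $Q$ is
not a loop, all loops have weight zero, and $\xi<1$, then one can take
$\beta=1/(1-\xi)$ instead.
\end{corollary}
\begin{proof}
Let $X'=\{x+uL: x\in X,\ u\in U\}\subseteq B(L')$. If $x+uL\le x'+u'L$, then
$u\le u'$, hence $u=u'$, and then $x=x'$. So $X'$ is an antichain with
$|X|\,|U|$ elements.

Let $\pi_P$ be the distributions in (\ref{eq:certificate}). For $g\in\G$ put
$F_w(u)=g(w+uL)$. Then $\delta_PF_w(u)=\delta^L_P\,g(w+uL)$, thus $F_w\in\G$.
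Apply (\ref{eq:certificate}) to the translates $v\mapsto g(v+uL)$, and average
over $u\in U$:
$$
  \frac1{|X'|}\sum_{X'}\delta_{P_0}\,g\le
  \sum_Pa_P\sum_w\pi_P(w)\,\frac1{|U|}\sum_{u\in U}\delta_PF_w(u).
$$
Now use (\ref{eq:section}) for each $F_w$, noting that
$\delta^\ell_PF_w(u)=\delta^{L'}_P g(w+uL)$. The result is a certificate in
which each pair $P$ has weight $\beta a_P/\ell_P$, and the pivot receives the
additional weight $\beta\sum_Pa_P(8/m+4/\ell_P)$. This gives (\ref{eq:mass})
and (\ref{eq:weight}).
\end{proof}

Up to the factor $\beta$, a step changes the mass of the pivot only. If at the
end all sides have order $n$ and all masses are at most $M$, then for fixed
$k$ Lemma \ref{lemma:bound} gives a bound of order $n/M$. It remains to choose
the pivots and the stretches well.


\section{Shannon complexity with a fixed number of parts}\label{sec:fixed}

The first construction takes all pairs as pivots, in lexicographic order.
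Table \ref{table:three} shows it for $k=3$, with an integer parameter $M$. The
first two steps produce the staircase of \cite{CMP} with $M$ points, width $M$
and height 1. After the last step there are about $3M^5$ participants and the
total weight is $O(M^{-9})$, so the average share size is $\Omega(M^4)$.

\begin{table}[htb]
\begin{center}\begin{tabular}{l|cccccc}
pivot & $\{1,1\}$ & $\{1,2\}$ & $\{1,3\}$ & $\{2,2\}$ & $\{2,3\}$ & $\{3,3\}$\\
\hline
$m$ & 1 & 1 & 1 & 2 & 2 & 2\\
sides & $(1,0,0)$ & $(2,1,0)$ & $(3,1,1)$ & $(5,3,1)$ & $(5,5,3)$ & $(5,5,5)$\\
total weight & $-1$ & $-2$ & $-3$ & $-5$ & $-7$ & $-9$
\end{tabular}\end{center}
\vskip -10pt
\caption{The tripartite construction; entries are exponents of
$M$}\label{table:three}
\end{table}

\begin{theorem}\label{thm:fixed}
Let $k\ge2$ and $\nu_k=\sum_{j=0}^{k-1}(k-1)!/j!$. There is a constant $c_k>0$
such that for every $n\ge2k$ some $k$-partite access structure $\Gamma$ on $n$
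participants satisfies
$$
  \kappa(\Gamma)\ge\bar\kappa(\Gamma)\ge c_k\,n^{1-1/\nu_k}.
$$
\end{theorem}
\begin{proof}
Write $\nu=\nu_k$. Let $t_1=1$ and $t_{j+1}=(k-j)t_j$, so that
$t_j=(k-1)!/(k-j)!$ for $j\le k$, and $t_{k+1}=0$. Put
$d_j=t_1+\dots+t_{j-1}$; then $d_{k+1}=\nu$.

First we describe the exponents. We maintain a number $T$ and a vector $b$,
both initially zero. There are $k$ rounds. Round $j$ consists of steps with
pivots $\{j,j\},\{j,j+1\},\dots,\{j,k\}$, in this order. In the step with
pivot $\{j,i\}$ we add $t_j$ to $T$, and also to each coordinate of $b$ whose
index is in the set $\{1,\dots,j\}\cup\{i\}$.

Before round $j$ we have $b_i=d_j$ for all $i\ge j$, and $T+1=2d_j+t_j$. The
latter follows by induction, as round $j$ adds $(k-j+1)t_j=t_j+t_{j+1}$ to
$T$. In particular, at the end $T+1=2\nu$. Also, at the end $b_i\ge\nu$ for
all $i$, since each coordinate grows at least once in each round.

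After the $s$-th step of round $j$, whose pivot is $\{j,i\}$ with $i=j+s-1$,
we have $b_j=d_j+st_j$ and $b_i=d_j+t_j$. At this moment, therefore,
\begin{equation}\label{eq:pivot}
  b_j+b_i=T+1\qquad\mbox{and}\qquad b_i\le b_j\le d_{j+1}+t_{j+1}\le\nu .
\end{equation}
From then on $b_j$ grows in every step, so $b_j+b_i\ge T+1$ remains true. We
claim that even
\begin{equation}\label{eq:capped}
  \min(b_j,\nu)+\min(b_i,\nu)\ge T+1
\end{equation}
remains true. Only the case when one of the two terms is $\nu$ needs an
argument. Each coordinate of $b$ eventually reaches $\nu$, and it can still
grow by at most $2\nu-1-T$. Thus the other term is at least $T+1-\nu$, proving
(\ref{eq:capped}).

Now fix an integer $M\ge1$. Start from the trivial certificate for
$P_0=\{1,1\}$, and perform the steps above using Corollary \ref{cor:step}.
Choose the stretches so that the sides are always $L_i=M^{\min(b_i,\nu)}$. In
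round $j$ condition (\ref{eq:stretch}) holds with $m=M^{t_j}$, by the second
part of (\ref{eq:pivot}). We show by induction that, with constants depending
only on $k$,
\begin{equation}\label{eq:invariant}
  A=O(M^{-T}),\qquad\mbox{and}\qquad a_PL_P=O(M)\ \mbox{ for all } P.
\end{equation}
This is true at the start. Consider a step with pivot $Q$, and use primes for
the values after it. A pair $P$ with $a_P>0$ is the pivot of this step or of
an earlier one. By (\ref{eq:capped}) we have $L'_P\ge M^{T'+1}$, thus
$$
  a_P/\ell_P=a_PL_P/L'_P=O(M^{-T'}).
$$
Since $A/m=O(M^{-T'})$ as well, (\ref{eq:weight}) gives $A'=O(M^{-T'})$. By
(\ref{eq:pivot}) the new mass of $Q$ is at most $A'M^{T'+1}=O(M)$, and by
(\ref{eq:mass}) the other masses remain $O(M)$. As the number of steps depends
only on $k$, this proves (\ref{eq:invariant}).

At the end all sides equal $M^\nu$, and $A=O(M^{1-2\nu})$. Given $n\ge2k$,
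take the largest $M$ with $k(M^\nu+1)\le n$. Then $M=\Omega(n^{1/\nu})$, and
Lemma \ref{lemma:bound} gives
$\bar\kappa(\Gamma)\ge1/(An)=\Omega(n^{1-1/\nu})$.
\end{proof}


\section{Linear complexity with few parts}\label{sec:linear}

In the lexicographic order consecutive pivots share a coordinate, and $T$
grows only linearly within a round. To make it grow geometrically, both
coordinates of a pivot should be left unstretched during the preceding steps.
Meanwhile every earlier pivot must have a coordinate which keeps growing. The
following property makes the two requirements compatible.

\begin{definition}
A sequence of distinct pairs, none of them a loop, is \emph{$r$-spaced} if any
$r+1$ or fewer consecutive members are pairwise disjoint, and their union
contains no other member of the sequence.
\end{definition}

In other words, consecutive members form an induced matching. The next lemma
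rests on a known way of splitting a nearly complete graph into induced
matchings, see \cite{AMS,BLM}.

\begin{lemma}\label{lemma:spaced}
For every $r\ge1$ and $\eps>0$, and all large enough $k$, there is an
$r$-spaced sequence of at least $(1/2-\eps)k^2$ pairs from $[k]$.
\end{lemma}
\begin{proof}
Choose $d$ with $2^{d-1}\ge r+1$, and then $q\ge2$ with
$(1-1/q)^d\ge1-\eps$. Call two words of $[q]^d$ \emph{opposite} if they differ
at every position. A \emph{subcube} is a product of $d$ two-element subsets of
$[q]$. The opposite pairs within a subcube, its \emph{diagonals}, form a
matching of size $2^{d-1}$. Every opposite pair is a diagonal of exactly one
subcube.

Set aside $2r\binom q2^d$ elements of $[k]$. From the rest form disjoint
classes $C_x$ for $x\in[q]^d$, each of the same size $w=k/q^d-O(1)$. For each
subcube make a block which lists, for every diagonal $\{x,x'\}$, the $w^2$
pairs joining $C_x$ to $C_{x'}$. Within the block visit the diagonals
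cyclically, taking one pair at each visit. Concatenate the blocks, and between
neighboring blocks insert $r$ pairs of the elements set aside, using no such
element twice.

A run of at most $r+1$ consecutive members meets at most one block, and its
members in that block come from different diagonals. Thus the members of the
run are disjoint. Words on different diagonals of a subcube are not opposite,
and the elements of an inserted pair occur in no other member. So the union of
the run contains no further member of the sequence. Finally, the length of the
sequence is at least $\frac12q^d(q-1)^dw^2\ge\frac12(1-\eps)k^2-O(k)$.
\end{proof}

A linear bound needs an unbounded number of steps, so we cannot afford to lose
a constant factor in each. This is where part b) of Lemma \ref{lemma:section}
is used.

\begin{proposition}\label{prop:doubling}
Let $1<\theta<2$ and the integer $r\ge1$ satisfy $\theta+2\theta^{-r}<2$.
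There is a number $\tau_0=\tau_0(\theta,r)$ with the following property. Let
$P_0,\dots,P_R$ be an $r$-spaced sequence of pairs from $[k-2]$ with $R\ge2$,
let $\tau\ge\tau_0$ be real, and put
$$
  D=\lfloor\tau\theta^R\rfloor-3R,\qquad Z=2^D .
$$
Then $D\ge3R$, and there is a certificate in at most $k$ dimensions with
$$
  \sum_iL_i\le6Z\qquad\mbox{and}\qquad A\le24\cdot4^\tau/Z^2 .
$$
\end{proposition}
\begin{proof}
Let $T_s=\lfloor\tau\theta^s\rfloor$ for $s\ge1$, and $T_s=0$ for $s\le0$. Put
$$
  t_s=T_s-T_{s-1},\qquad E_s=T_s-2T_{s-1}+2T_{s-r-1}.
$$
Then $t_s\ge(\theta-1)\tau\theta^{s-1}-1$ for $s\ge1$. Also
$E_1\le\theta\tau$, and $E_s\le2-(2-\theta-2\theta^{-r})\tau\theta^{s-1}$ for
$s\ge2$. Thus $\tau_0>0$ can be chosen so that for all $\tau\ge\tau_0$,
\begin{equation}\label{eq:slack}
  t_s\ge16s^2\ \ (s\ge1),\qquad E_1\le2\tau-13,\qquad
  E_s\le-13s^2\ \ (s\ge2).
\end{equation}
In particular $D=T_R-3R\ge3R$.

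Let $Y_s=P_0\cup\dots\cup P_s$. We use the coordinates in $Y_R$ and two more.
Start from the trivial certificate for $P_0$. For $s=1,\dots,R$ perform a step
with pivot $P_s$ and $m=m_s=8^s\,2^{t_s}$. Outside the pivot the stretches are
$$
  \ell_i=\begin{cases}
    2^{t_s} & \mbox{if $s<R$ and
        $i\in Y_{s-1}\setminus(P_s\cup\dots\cup P_{s+r})$,}\\
    2^{\lceil t_R/2\rceil} & \mbox{if $s=R$ and $i\in Y_{R-1}\setminus P_R$,}\\
    1 & \mbox{otherwise,}
  \end{cases}
$$
where pairs with index above $R$ are omitted. As $|Y_{s-1}|\le2s$, in step $s$
we have $\xi\le2s\,8^{-s}\le1/4$, and these values add up to less than $1/3$.
No loop ever gets positive weight. So Corollary \ref{cor:step} applies with
factors $\beta\le4/3$ whose product is at most $3/2$.

\smallskip
\emph{Total weight.} Before step $s$ only $P_0,\dots,P_{s-1}$ have positive
weight. Each of these pairs $P$ satisfies $\ell_P\ge2^{t_s}$. For $s<R$ this
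is because $P$ has an element outside $P_s\cup\dots\cup P_{s+r}$; for $s=R$
both of its stretches are at least $2^{t_R/2}$. By (\ref{eq:weight}), step $s$
multiplies the total weight by at most
$\frac43(8/m_s+5\cdot2^{-t_s})\le8\cdot2^{-t_s}$. Hence the total weight after
step $s$ satisfies
\begin{equation}\label{eq:As}
  A_s\le2^{3s-T_s},\qquad\mbox{in particular}\qquad A_R\le1/Z .
\end{equation}

\emph{Masses.} After step $s$ every side is at most
$m_1\cdots m_s\le2^{T_s+3s^2}$. The coordinates in $P_s$ are not stretched in
steps $s-r,\dots,s-1$. Thus after step $s$,
\begin{equation}\label{eq:short}
  \log L_i\le t_s+T_{s-r-1}+3s^2\qquad\mbox{for } i\in P_s .
\end{equation}
By (\ref{eq:As}) and (\ref{eq:short}), the logarithm of the mass of $P_s$ at
this moment is at most
$$
  (3s-T_s)+2(t_s+T_{s-r-1}+3s^2)\le E_s+9s^2\le2\tau-4s,
$$
where the last inequality is from (\ref{eq:slack}). The initial mass of $P_0$
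is 1. No pair is a pivot again later, so by (\ref{eq:mass}) after step $R$ we
have
\begin{equation}\label{eq:masses}
  a_{P_s}L_{P_s}\le{\textstyle\frac32}\cdot4^\tau\,16^{-s}
  \qquad\mbox{for } 0\le s\le R .
\end{equation}

\emph{Sides.} After step $R$ every $i\in Y_R$ satisfies
\begin{equation}\label{eq:sides}
  t_R/2\le\log L_i\le T_{R-1}+t_R/2+3R^2 .
\end{equation}
The lower bound comes from step $R$ alone. For $i\notin P_R$ the upper bound
holds as $\log L_i\le T_{R-1}+3(R-1)^2+\lceil t_R/2\rceil$. For $i\in P_R$ it
follows from (\ref{eq:short}), since $E_R\le0$ means
$t_R+2T_{R-r-1}\le T_{R-1}$. As $t_R\ge16R^2$, the right hand side of
(\ref{eq:sides}) is at most $T_R-5R^2\le D-R$. Consequently
$16\le L_i\le2^{-R}Z$ for all $i\in Y_R$.

\smallskip
\emph{The last step.} The two extra coordinates still have side 1. Take them
as the pivot of one more step, with $m=Z$. For $i\in Y_R$ let $s(i)$ be the
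least $s$ with $i\in P_s$, and stretch the side $L_i$ to $L'_i=2^{-s(i)}Z$.
The stretches are positive integers, as all sides are powers of two and
$L_i\le2^{-R}Z$. At most two coordinates share a value of $s(i)$, so
$\sum_{i\in Y_R}L'_i\le4Z$, and the sum of all sides is at most $6Z$. From
$L_i\ge16$ we get $\xi\le1/4$, thus $\beta\le4/3$. Since
$L'_{P_s}\ge4^{-s}Z^2$, inequality (\ref{eq:masses}) gives
$$
  \sum_P\frac{a_P}{\ell_P}=\sum_{s=0}^R\frac{a_{P_s}L_{P_s}}{L'_{P_s}}
   \le\frac32\cdot\frac{4^\tau}{Z^2}\sum_{s\ge0}4^{-s}
   =\frac{2\cdot4^\tau}{Z^2}.
$$
By (\ref{eq:weight}) and (\ref{eq:As}) the final total weight is at most
$\frac43(8+10\cdot4^\tau)/Z^2\le24\cdot4^\tau/Z^2$.
\end{proof}

\begin{theorem}\label{thm:large}
For every $0<\eps<1/2$ there are $c>0$ and $k_0$ such that for all $k\ge k_0$
and all $n\ge1$, some access structure $\Gamma$ with $n$ participants and at
most $k$ parts satisfies
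$$
  \kappa(\Gamma)\ge\bar\kappa(\Gamma)\ge c\,n^{1-\eta},
  \qquad\mbox{where}\quad \eta=2^{-(1/2-\eps)k^2}.
$$
\end{theorem}
\begin{proof}
Let $\theta=2^{1-\eps/2}$, pick $r$ with $\theta+2\theta^{-r}<2$, and take
$\tau_0$ from Proposition \ref{prop:doubling}. These depend only on $\eps$. By
Lemma \ref{lemma:spaced}, for large $k$ there is an $r$-spaced sequence
$P_0,\dots,P_{R^*}$ of pairs from $[k-2]$ with $R^*\ge(1/2-\eps/2)k^2\ge2$.
Its initial segments are $r$-spaced, too. As
$R^*\log\theta\ge(1/2-3\eps/4)k^2$, for large $k$ we also have
$4\theta^{-R^*}\le\eta$.

If every non-empty set is qualified, then $\Gamma$ has one part and
$\bar\kappa(\Gamma)\ge1$. By decreasing $c$ we may thus assume that $n$
exceeds any given constant depending on $\eps$. Let $Z=2^D$ be the largest
power of two with $12Z\le n$; we may assume $D\ge\theta^2\tau_0$. Choose the
largest $R$ with $2\le R\le R^*$ for which
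$$
  \tau=(D+3R)\,\theta^{-R}\ge\tau_0 .
$$
Proposition \ref{prop:doubling}, applied to this $R$ and $\tau$, gives a
certificate with $\sum_i(L_i+1)\le12Z\le n$. Since $Z>n/24$, Lemma
\ref{lemma:bound} yields an access structure with at most $k$ parts and
$$
  \bar\kappa(\Gamma)\ge\frac{Z^2}{24\cdot4^\tau\,n}
     \ge\frac n{24^3\cdot4^\tau}.
$$
If $R<R^*$, then the maximality of $R$ gives $\tau<\theta\tau_0$, and $4^\tau$
is bounded in terms of $\eps$. If $R=R^*$, then $D\ge3R$ gives
$\tau\le2D\theta^{-R^*}$, thus $4^\tau\le Z^{4\theta^{-R^*}}\le n^\eta$. The
claim follows in both cases.
\end{proof}

\begin{corollary}\label{cor:linear}
For every $C>\sqrt2$ there is a $c>0$ such that for all large $n$ some access
structure $\Gamma$ with $n$ participants and at most $C\sqrt{\log\log n}$
parts satisfies $\kappa(\Gamma)\ge\bar\kappa(\Gamma)\ge c\,n$.
\end{corollary}
\begin{proof}
Choose $\eps>0$ with $(1/2-\eps)C^2>1$, and let
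$k=\lfloor C\sqrt{\log\log n}\rfloor$. For large $n$ we have $k\ge k_0$ and
$(1/2-\eps)k^2\ge\log\log n$. Then $\eta\le1/\log n$ in Theorem
\ref{thm:large}, that is, $n^\eta\le2$.
\end{proof}

We close with some questions. Is $4/5$ the true exponent for three parts? The
construction in this section spends one pair of coordinates on each doubling
of $\log n$, and it uses almost all pairs. This suggests that for $k$ parts
the Shannon complexity might always be at most $n^{1-\eta}$ with
$\eta=2^{-O(k^2)}$, up to a constant factor. We have not proved any such upper
bound, nor that a linear bound requires an unbounded number of parts.


\begin{thebibliography}{99}

\bibitem{AMS}
N.~Alon, A.~Moitra and B.~Sudakov,
Nearly complete graphs decomposable into large induced matchings and their
applications,
\emph{J. Eur. Math. Soc.} 15 (2013), 1575--1596.

\bibitem{beimel}
A.~Beimel,
Secret-sharing schemes: a survey,
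in \emph{Coding and Cryptology (IWCC 2011)}, Springer, 2011, 11--46.

\bibitem{BLM}
Y.~Birk, N.~Linial and R.~Meshulam,
On the uniform-traffic capacity of single-hop interconnections employing
shared directional multichannels,
\emph{IEEE Trans. Inform. Theory} 39 (1993), 186--191.

\bibitem{blakley}
G.~R.~Blakley,
Safeguarding cryptographic keys,
\emph{AFIPS Conference Proceedings} 48 (1979), 313--317.

\bibitem{csirmaz96}
L.~Csirmaz,
The dealer's random bits in perfect secret sharing schemes,
\emph{Studia Sci. Math. Hungar.} 32 (1996), 429--437.

\bibitem{csirmaz97}
L.~Csirmaz,
The size of a share must be large,
\emph{J. Cryptology} 10 (1997), 223--231.

\bibitem{CMP}
L.~Csirmaz, F.~Mat\'u\v s and C.~Padr\'o,
Bipartite secret sharing and staircases,
arXiv:2103.04904, 2021.

\bibitem{FMP}
O.~Farr\`as, J.~Mart\'\i-Farr\'e and C.~Padr\'o,
Ideal multipartite secret sharing schemes,
\emph{J. Cryptology} 25 (2012), 434--463.

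\bibitem{FMPV}
O.~Farr\`as, J.~R.~Metcalf-Burton, C.~Padr\'o and L.~V\'azquez,
On the optimization of bipartite secret sharing schemes,
\emph{Des. Codes Cryptogr.} 63 (2012), 255--271.

\bibitem{MaPa}
J.~Mart\'\i-Farr\'e and C.~Padr\'o,
On secret sharing schemes, matroids and polymatroids,
\emph{J. Math. Cryptol.} 4 (2010), 95--120.

\bibitem{PaSa}
C.~Padr\'o and G.~S\'aez,
Secret sharing schemes with bipartite access structure,
\emph{IEEE Trans. Inform. Theory} 46 (2000), 2596--2604.

\bibitem{shamir}
A.~Shamir,
How to share a secret,
\emph{Comm. ACM} 22 (1979), 612--613.

\bibitem{williamson}
C.~Williamson,
Secret sharing at the Shannon ceiling,
arXiv:2608.17047, 2026.

\end{thebibliography}

\end{document}
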